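# Sharp Input Bound for Reachability of Fully Actuated Systems with Drift in a Gaussian RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how strong an actuator must be to enforce reachability when only a kernel norm bound on the drift is known. We consider fully actuated systems on $\mathbb R^n$, $n\ge2$, without state constraints. Each drift component has norm at most $B$ for an isotropic squared exponential kernel with variance $\sigma_k^2$. The drift can have magnitude $\sqrt n\,\sigma_kB$, yet all these systems are controllable with actuation of Euclidean norm at most $U$ if and only if $U>\kappa_n\sigma_kB$. The constant is explicit and decreases from $\kappa_2\approx0.662$ to $e^{-1/2}\approx0.607$. The proof rests on a sharp isoperimetric inequality, which for $n=3$ uses the recent solution of the liquid drop problem. Above the threshold, a saturated funnel controller built from finitely many noisy samples reaches the goal with any prescribed confidence.

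## I. INTRODUCTION

Guarantees for learned controllers rest on some prior restriction of the unknown dynamics. For Gaussian processes (GPs), the usual restriction is a bound on the norm of the drift in a reproducing kernel Hilbert space (RKHS). An actuator is often chosen before any data are collected, so it is natural to ask what this bound says about the actuator one needs.

GP models have been combined with control Lyapunov functions [2] and control barrier functions [3]. Gorantla, Chatrola, Bhagiya, Saoud, and Jagtap [1] combine them with funnel-based control [4] to enforce reachability for fully actuated systems, and leave input constraints for future work. Their controller cancels the learned drift, so the actuator has to be as strong as the drift. Input-constrained funnel controllers have since been learned from demonstrations [5].

This work asks for the least input bound under which *every* drift allowed by the RKHS assumption can be steered to the goal. A trajectory can go around a region where the drift is too strong. The real obstacle is a closed surface across which the drift overpowers the input at every point, and such a trap uses up RKHS norm. For the isotropic squared exponential kernel on $\mathbb R^n$, $n\ge2$, we prove that no trap is stronger than a sphere of one particular radius. This gives the exact threshold, which is more than $1.5\sqrt n$ times smaller than the largest possible drift.

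The closest results come from front propagation and navigation in flows. Cardaliaguet, Nolen, and Souganidis [6] use the isoperimetric inequality to show that reachable sets grow in periodic fields whose divergence is small in $L^n$. We borrow their volume growth argument, but a condition of their type does not reach the threshold (Remark 4.3). Burago, Ivanov, and Novikov [7] prove controllability in incompressible flows with small mean drift, whereas our drifts are compressible. To our knowledge, neither the threshold nor the inequality behind it has appeared before. In dimension three, our proof depends on a preprint of Chodosh and Gianocca [8].

Section II states the problem. Section III proves the isoperimetric inequality, and Section IV derives the input threshold from it. Section V constructs the controller for unknown dynamics. Section VI evaluates the threshold in examples.

## II. PROBLEM FORMULATION

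### A. Notations

We write $\|x\|$ for the Euclidean norm, $\|\cdot\|_k$ for the RKHS norm of a kernel $k$, and $a_\pm=\max\{\pm a,0\}$. The unit ball of $\mathbb R^n$ has volume $\omega_n$. A *smooth set* is a nonempty bounded open set $\Omega$ with smooth boundary. Its volume, perimeter, and outer unit normal are $|\Omega|$, $P(\Omega)$, and $\nu$. For a function $G$ on $(0,\infty)$, let
$$Q_G(\Omega)=\int_\Omega\int_\Omega G(\|x-y\|^2)\,dx\,dy .$$

### B. Problem Formulation

Let $n\ge2$ and consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\qquad \|g(x)u\|\le U. \tag{1}$$
As in [1], $f$ is unknown, $g$ is known, and $g(x)g(x)^T$ is positive definite. We take $g$ continuous and impose no state constraint. Every $v$ with $\|v\|\le U$ equals $g(x)u$ for $u=g^T(gg^T)^{-1}v$. The trajectories of (1) are therefore the Lipschitz curves with $\|\dot x-f(x)\|\le U$ almost everywhere.

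**Assumption 2.1.** For all $i\in\{1,\dots,n\}$, $\|f_i\|_k\le B$, where $B>0$ and $k(x,x')=\sigma_k^2\exp(-\|x-x'\|^2/2l^2)$.

**Assumption 2.2.** At chosen points $x$ we can measure $f(x)+w$, with independent noises $w\sim\mathcal N(0,\sigma_f^2I_n)$.

**Problem 2.3.** Given a compact initial set $X_a$ and a goal set $X_b$, find the values of $U$ for which every drift satisfying Assumption 2.1 can be steered from every $x_0\in X_a$ to $X_b$. For those values, construct a controller from the measurements.

In Section III and in the proofs of Section IV, we rescale space and time so that $l=\sigma_k=B=1$. The reproducing property and the Fourier formula for the norm then give
$$|f_i(x)|\le1,\qquad |f_i(x)-f_i(y)|\le\|x-y\|,\qquad \int_{\mathbb R^n} f_i^2\le(2\pi)^{n/2}. \tag{2}$$

## III. FLUX BOUND FOR THE GAUSSIAN KERNEL

Let $W(s)=(n-s)e^{-s/2}$, so that $-\Delta_xk(x,y)=W(\|x-y\|^2)$. For a smooth set $\Omega$, define
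$$E(\Omega)=\int_{\partial\Omega}\int_{\partial\Omega}k(x,y)\,\nu_x\cdot\nu_y\,dS_x\,dS_y=Q_W(\Omega),$$
where the second equality is the divergence theorem. This is the sum of the squared RKHS norms of the components of $\int_{\partial\Omega}k(\cdot,y)\nu_y\,dS_y$. In shape analysis, $\sqrt E$ is known as the currents norm [9]. By the Cauchy–Schwarz inequality,
$$\Big|\int_{\partial\Omega}f\cdot\nu\,dS\Big|\le\sqrt{nE(\Omega)}. \tag{3}$$
We therefore want to maximize $E/P^2$.

For a ball of radius $\sqrt z$, this ratio is $\psi_n(z)=\mathbb E[\theta_1e^{-z(1-\theta_1)}]$, with $\theta$ uniform on the unit sphere. Expanding the exponential gives
$$\psi_n(z)=\frac{ze^{-z}}{n}S_n(z),\qquad S_n(z)=1+\sum_{j\ge1}\frac{z^{2j}}{2^jj!\,(n+2)(n+4)\cdots(n+2j)}. \tag{4}$$
Define
$$\lambda_n=\max_{z>0}\psi_n(z),\qquad \kappa_n=\sqrt{n\lambda_n}.$$
Every decimal below is an evaluation of (4) or of an explicit elementary expression.

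**Lemma 3.1.** The function $\psi_n$ increases up to a unique maximizer $z_n$ and decreases afterwards. For $n\ge5$, $z_n<5/4$. The constants $\kappa_n$ decrease to $e^{-1/2}$.

*Proof.* The function $\psi_n$ is positive and tends to $0$ at $0$ and at $\infty$. The series satisfies $S_n''+(n+1)S_n'/z=S_n$ and $0<S_n'\le zS_n/(n+2)$. Let
$$y=(\ln\psi_n)'=1/z-1+S_n'/S_n .$$
At a zero of $y$ we have $z>1$, and the differential equation gives $y'=(n-1)(1-z)/z^2<0$. Hence the zero is unique. For $n\ge5$, $y(5/4)\le-1/5+5/28<0$. Finally, $S_n$ decreases in $n$ and tends to $1$ uniformly on $[0,5/4]$, and $\max ze^{-z}=1/e$. ∎

For the rest of this section, $D$ is a ball with $|D|=|\Omega|$, $r$ is its radius, and $z=r^2$. We write $E=E(\Omega)$, $P=P(\Omega)$, and $P_0=P(D)$. Then $P_0\le P$ and $|\Omega|=rP_0/n$.

We use three known results.

* **(R) Riesz rearrangement** [10, Thm. 3.7]. If $G$ is nonincreasing, then $Q_G(\Omega)\le Q_G(D)$. The sign of $G$ does not matter, because the sets are bounded and have equal volume.
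* **(L) Liquid drop theorem** [8, Thm. 1.1]. In $\mathbb R^3$, balls minimize $P(\Omega)+\frac12\int_\Omega\int_\Omega\|x-y\|^{-1}dx\,dy$ among sets of volume $V$ whenever $V\le V_*=5(2-2^{2/3})/(2^{2/3}-1)=3.5120\ldots$
* **(C) Relative isoperimetric inequality** [11]. For a closed ball $C$, the area of $\partial\Omega\setminus C$ is at least $n(\omega_n/2)^{1/n}|\Omega\setminus C|^{1-1/n}$.

The difficulty is that $W$ increases for $s>n+2$, so (R) does not apply to $E$. We begin with two general bounds.

**Lemma 3.2.** Let $Y,Y'$ be independent and uniform in the unit ball, and set
$$\Psi_n(z)=\frac z{n^2}\mathbb E\,W_+(z\|Y-Y'\|^2)=\psi_n(z)+\frac z{n^2}\mathbb E\,W_-(z\|Y-Y'\|^2).$$
Then:

1. $E\le\Psi_n(z)P_0^2$;
2. $\ln\Psi_n$ is a concave function of $\ln z$;
3. $E\le(2\pi)^{(n-1)/2}P$.

*Proof.* Since $W\le W_+$ and $W_+$ is nonincreasing, (R) gives part 1.

Let $A(d)$ be the volume of the intersection of two unit balls whose centres are at distance $d$. Up to a constant factor,
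$$\Psi_n(e^b)=e^b\int_{\mathbb R}W_+(e^{b+2a})\,A(e^a)\,e^{na}\,da .$$
Both $W_+$ and $A$ are log-concave and nonincreasing on $[0,\infty)$, so the integrand is log-concave in $(a,b)$. Marginals of log-concave functions are log-concave [12], which gives part 2.

For part 3, the divergence theorem gives
$$E=\int_{\partial\Omega}\int_\Omega\nu_x\cdot(x-y)\,k(x,y)\,dy\,dS_x\le P\int_{\mathbb R^n}(w_1)_+e^{-\|w\|^2/2}dw=(2\pi)^{(n-1)/2}P. \qquad∎$$

The next two lemmas control distant pairs of points in dimensions two and four. The first is an inequality of classical type for the polar moment, and we claim no novelty for it.

**Lemma 3.3.** If $\Omega\subset\mathbb R^2$ is a connected smooth set with $P=2\pi R$, then $\int_\Omega\|x-o\|^2dx\le\pi R^4/2$ for some point $o$.

*Proof.* Taking the convex hull enlarges the set and does not increase its perimeter, so we may assume that $\Omega$ is convex. Choose a chord that bisects the perimeter and take its midpoint $o$ as the origin of $\mathbb C$.

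Let $\Omega_1$ be one of the two halves, and let $\zeta:[0,\pi R]\to\mathbb C$ parametrize its arc by length. Since $\zeta(\pi R)=-\zeta(0)$, Wirtinger's inequality for the antiperiodic extension gives $\int|\zeta|^2\le\pi R^3$. The closed curve $\zeta^2$ therefore has length $2\int|\zeta|\le2\pi R^2$.

Squaring is injective on $\Omega_1$, and $\zeta^2$ encloses the image, whose area is $4\int_{\Omega_1}\|x\|^2dx$. By the isoperimetric inequality this area is at most $\pi R^4$. Adding the two halves proves the claim. ∎

The second lemma keeps a remainder term in Croke's proof of the four-dimensional isoperimetric inequality [13].

**Lemma 3.4.** Let $\chi(\tau)=1-3\tau^{-2}+2\tau^{-3}$ for $\tau\ge1$ and $\chi(\tau)=0$ otherwise. For every smooth set $\Omega\subset\mathbb R^4$,
$$\int_\Omega\int_\Omega\chi\Big(\frac{\|x-y\|}{2r}\Big)dx\,dy\le\frac{\sqrt2\,z}{8}\,(P^2-P_0^2).$$

*Proof.* Call a pair $x,y\in\partial\Omega$ visible if the open segment between them lies in $\Omega$. For such a pair, put
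$$L=\|y-x\|,\qquad\theta=(y-x)/L,\qquad p=-\theta\cdot\nu_x,\qquad q=\theta\cdot\nu_y,$$
so that $p,q\in[0,1]$. On visible pairs, consider the symmetric measure
$$dm=pqL^{-3}dS_x\,dS_y=p\,d\theta\,dS_x .$$
For each direction $\theta$, the chords fill $\Omega$, so $\int L\,dm=2\pi^2|\Omega|$. Integration over the inward hemisphere and symmetry give $\int p\,dm=\int q\,dm=\pi^2P/4$.

Put $\tau=\|x-y\|/2r$. Define $\Lambda=pq\,(3\tau^{-2}-(p+q)\tau^{-3})$ on visible pairs and $\Lambda=0$ on the others. Since $|\Omega|=\pi^2r^4/2$ and $P_0=2\pi^2r^3$,
$$\iint\Lambda\,dS_x\,dS_y=\int\big(12r^2L-8r^3(p+q)\big)dm=3P_0^2-2P_0P .$$
On visible pairs, $\Lambda\le3a^2-2a^3$ with $a=\sqrt{pq}/\tau\le1/\tau$. This polynomial is at most $1$ for $a\ge0$ and increases on $[0,1]$. Thus $\chi(\tau)\le1-\Lambda$ for all pairs, and
$$\iint\chi(\tau)\,dS_x\,dS_y\le P^2+2P_0P-3P_0^2\le2(P^2-P_0^2).$$

It remains to pass from the boundary to the interior. By (C) and $|\Omega\setminus C|\le\omega_4r^4$, the volume $|\Omega\setminus C|$ is at most $2^{1/4}r/4$ times the area of $\partial\Omega\setminus C$. Since $\chi$ is nondecreasing, integration over its level sets gives
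$$\int_\Omega\chi(\tau)\,dy\le\frac{2^{1/4}r}{4}\int_{\partial\Omega}\chi(\tau)\,dS_y\qquad\text{for every }x\in\mathbb R^4 .$$
Applying this once in each variable contributes the factor $\sqrt2\,z/16$. ∎

**Theorem 3.5.** For every $n\ge2$ and every smooth set $\Omega\subset\mathbb R^n$,
$$E(\Omega)\le\lambda_nP(\Omega)^2 .$$
Equality holds for a ball of radius $\sqrt{z_n}$.

*Proof.* The equality statement is the definition of $\lambda_n$. For the inequality we consider four cases.

*Case I: $n\ge5$.* For $z\le n/4$ we have $z\|Y-Y'\|^2\le n$, so $\Psi_n(z)=\psi_n(z)$. By Lemma 3.1, $z_n<n/4$ is then a local maximizer of $\Psi_n$. By Lemma 3.2(2) it is a global maximizer. Hence $E\le\lambda_nP_0^2$.

*Case II: $n=4$.* From (4), $\psi_4(5/4)>0.10177$ and $\psi_4(4/3)<0.10163$.

We first treat $z\ge4/3$. A cap of height $h$ occupies a fraction at most $\frac8{3\pi}\int_0^h(2a)^{3/2}da\le h^{5/2}$ of the unit ball. The distance $\|Y-Y'\|$ has density $4d^3A(d)/\omega_4$, so $h=1-\|Y-Y'\|/2$ has density at most $128h^{5/2}$. With $h_0=1-\sqrt3/2$, we also have
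$$W_-\big(\tfrac{16}3(1-h)^2\big)\le\tfrac{32}3e^{-2}(h_0-h)_+ .$$
It follows that
$$\Psi_4(4/3)-\psi_4(4/3)\le\tfrac1{12}\cdot128\cdot\tfrac{32}3e^{-2}\cdot\tfrac4{63}h_0^{9/2}<0.00012 .$$
Thus $\Psi_4(4/3)<\psi_4(5/4)\le\Psi_4(5/4)$. By Lemma 3.2(2), $\Psi_4(z)\le\Psi_4(4/3)<\lambda_4$ for all $z\ge4/3$, and Lemma 3.2(1) settles this range.

Now let $z\le4/3$. Put $H(s)=W(s)-W(6)$ for $s\ge6$ and $H(s)=0$ otherwise. Then $W-H$ is nonincreasing, and $Q_H(D)=0$ because $4z<6$. By (R),
$$E\le\lambda_4P_0^2+Q_H(\Omega).$$
To compare $H$ with $\chi$, let $d=4/\sqrt3\ge2r$. For $s>6$, the ratio of the derivatives of $H(s)$ and $\chi(\sqrt s/d)$ is
$$\varrho(s)=\frac{s-6}{s-16/3}\cdot\frac{s^{5/2}(\sqrt s+d)\,e^{-s/2}}{32}.$$
This function is log-concave, with $\varrho(8)<0.4$ and $-0.03<(\ln\varrho)'(8)<0$. The tangent to $\ln\varrho$ at $8$ gives $\varrho<0.4e^{0.06}<0.425$ on $(6,\infty)$. Therefore $H(s)\le0.425\,\chi(\sqrt s/2r)$ for all $s$. By Lemma 3.4,
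$$Q_H(\Omega)\le0.425\cdot\tfrac{\sqrt2}6(P^2-P_0^2)\le0.1002\,(P^2-P_0^2)\le\lambda_4(P^2-P_0^2).$$

*Case III: $n=3$.* Here
$$\psi_3(z)=\frac{z-1+(z+1)e^{-2z}}{2z^2},\qquad\lambda_3\ge\psi_3(4/3)>0.1393 .$$
Suppose that $E>\lambda_3P^2$. Lemma 3.2(3) gives $4\pi r^2\le P<2\pi/\lambda_3$, so $r<1.9$. Put $\delta=P/P_0-1\ge0$ and $\Gamma=\lambda_3-\psi_3(z)\ge0$. We derive incompatible upper and lower bounds on $\Gamma$.

The maximum of $s^{3/2}(s-5)e^{-s/2}$ is attained at $s=5+\sqrt{10}$ and is less than $c=1.2454$. Hence $W+cG$ is nonincreasing, where $G(s)=s^{-1/2}$. Dilating $\Omega$ to volume $V_*$ and applying (L) gives
$$Q_G(D)-Q_G(\Omega)\le\frac{2|\Omega|}{V_*}(P-P_0).$$
Together with (R) for $W+cG$, this yields $E/P_0^2\le\psi_3(z)+2br\delta$, where $b=0.1183>c/(3V_*)$.

Since $W_-\le2e^{-5/2}$, Lemma 3.2(1) also yields $E/P_0^2\le\psi_3(z)+0.01825\,r^2$. Consequently,
$$\Gamma+2\lambda_3\delta+\lambda_3\delta^2<\min\{2br\delta,\ 0.01825\,r^2\}. \tag{5}$$
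Let $r_0=\lambda_3/b>1.177$. The first entry of the minimum forces $r>r_0$ and $\Gamma<b^2(r-r_0)^2/\lambda_3$. Averaging the two entries with weights $r_0/r$ and $1-r_0/r$ gives $\Gamma<0.01825\,r(r-r_0)$. Since $\sqrt{r(r-r_0)}\le r/4+(r-r_0)$, we obtain
$$\sqrt\Gamma<\min\{0.317\,(r-1.177),\ 0.1351\,(1.25r-1.177)\}. \tag{6}$$

For the lower bound, write $-\psi_3'(z)=J(z)/(2z^3)$, where
$$J(z)=z-2+(2z^2+3z+2)e^{-2z},\qquad J''(z)=(8z^2-4z)e^{-2z}.$$
Thus $J$ is convex for $z\ge1/2$. We have $J(1.55)=0.06603\ldots$ and $J'(1.55)=0.38237\ldots$, so the tangent at $1.55$ gives $J(z)\ge0.382\,(z-1.378)$ for $z\ge1.378$. Integrating from $1.378$ to $r^2>1.177^2$ gives
$$\Gamma\ge\frac{0.382}{4\cdot1.378}\Big(1-\frac{1.378}{r^2}\Big)^2,\qquad\text{so}\qquad\sqrt\Gamma\ge\phi(r):=0.263\Big(1-\frac{1.378}{r^2}\Big).$$

The function $\phi$ is concave, so it suffices to compare it with the two lines in (6) at three points.

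* At $r=1.177$, $\phi$ is positive and the first line is zero.
* At $r=1.45$, $\phi>0.090$ and both lines are below $0.087$.
* At $r=1.9$, $\phi>0.1626$ and the second line is below $0.1619$.

Hence $\phi$ exceeds the first line on $[1.177,1.45]$ and the second on $[1.45,1.9]$. This contradicts (6).

*Case IV: $n=2$.* The norm $\sqrt E$ is subadditive over connected components and $P$ is additive, so we may assume that $\Omega$ is connected. Put $Z=(P/2\pi)^2\ge z$. From (4), $\lambda_2\ge\psi_2(1.5)>0.219$ and $\psi_2(2.8)<0.201$. By Lemma 3.2(3), we may assume $P\le\sqrt{2\pi}/\lambda_2$, which gives $Z<3.32$.

Since $W'\le e^{-3}<1/20$, the function $W(s)-s/20$ is nonincreasing. Lemma 3.3 gives
$$\int_\Omega\int_\Omega\|x-y\|^2dx\,dy=2|\Omega|\min_o\int_\Omega\|x-o\|^2dx\le\pi^2zZ^2,$$
and the same double integral over $D$ equals $\pi^2z^3$. By (R),
$$\frac{\lambda_2P^2-E}{4\pi^2}\ge z\big(\lambda_2-\psi_2(z)\big)+(Z-z)\Big(\lambda_2-\frac{z(Z+z)}{80}\Big).$$
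If $z\le2.8$, both terms are nonnegative, because $2.8\cdot6.12/80<0.219$. If $z>2.8$, the first term exceeds $2.8\cdot0.018>0.05$ by Lemma 3.1, while the second is at least $-0.52\cdot0.057>-0.03$. This completes the proof. ∎

## IV. REACHABILITY USING BOUNDED INPUTS

Set
$$U_n=\kappa_n\sigma_kB .$$
We first show that, in volume, reachable sets grow at least as fast as those of a driftless system with speed $U-U_n$. The argument follows [6].

**Lemma 4.1.** Let Assumption 2.1 hold and let $\gamma=U-U_n>0$. The set $\mathcal R_t$ of states reachable from a point $x_0$ at time $t$ satisfies $|\mathcal R_t|\ge\omega_n(\gamma t)^n$.

*Proof.* Let $\varphi\ge0$ be smooth with compact support. Apply (3) and Theorem 3.5 to its regular superlevel sets. The coarea formula gives
$$\Big|\int f\cdot\nabla\varphi\Big|\le\kappa_n\int\|\nabla\varphi\| . \tag{7}$$
By mollification, (7) also holds for Lipschitz $\varphi\ge0$ with compact support.

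For $j\in\mathbb N$, let $\varphi_j(t,x)$ be the supremum of $(1-j\|\zeta(0)-x_0\|)_+$ over trajectories $\zeta$ with $\zeta(t)=x$. By (2) and Grönwall's inequality, $\varphi_j$ is Lipschitz with compact support on bounded time intervals. The set of possible values $\zeta(0)$ is compact, so $\varphi_j(t,\cdot)$ decreases to the indicator of $\mathcal R_t$ as $j\to\infty$.

The function $\varphi_j$ is nondecreasing along every trajectory. At its points of differentiability, therefore,
$$\partial_t\varphi_j\ge U\|\nabla\varphi_j\|-f\cdot\nabla\varphi_j .$$
By (7) and the Sobolev inequality, for almost every $t$,
$$\frac d{dt}\int\varphi_j\ge\gamma\int\|\nabla\varphi_j\|\ge\gamma n\omega_n^{1/n}|\mathcal R_t|^{1-1/n}.$$
Integrating and letting $j\to\infty$ gives
$$|\mathcal R_t|\ge V(t):=\gamma n\omega_n^{1/n}\int_0^t|\mathcal R_\tau|^{1-1/n}d\tau .$$
For small times, the lines $x_0+t(f(x_0)+v)$ with $\|v\|\le U/2$ are trajectories. Thus $V(t)>0$ for all $t>0$. Hence $(V^{1/n})'\ge\gamma\omega_n^{1/n}$ almost everywhere, and the claim follows. ∎

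The following theorem is the main result.

**Theorem 4.2.** Consider system (1) with $n\ge2$.

1. If $U>U_n$, then for every drift satisfying Assumption 2.1, any state $x_0$ can be steered to any state $x_1$ in time at most
$$\frac{10\|x_1-x_0\|}{U}+\frac{C_n\,l}{U-U_n}, \tag{8}$$
where $C_n$ depends only on $n$.
2. If $U\le U_n$, then for every closed ball of radius $l\sqrt{z_n}$ there is a drift satisfying Assumption 2.1 for which no trajectory leaves that ball. In particular, if $X_b$ is closed and convex and $x_0\notin X_b$, then some such drift makes $X_b$ unreachable from $x_0$.

*Proof.* For part 1, we first confine the region where the drift is strong. Let $a=1/(4\sqrt n)$. By (2), $\|f\|\ge1/4$ within distance $a$ of the set $\{\|f\|\ge1/2\}$. By the integral bound in (2), a $2a$-separated subset of that set has at most $16n(2\pi)^{n/2}/(\omega_na^n)$ points. The set is therefore covered by finitely many open balls whose radii sum to at most a constant $d_n$.

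Whenever the closures of two balls meet, replace them by one ball that contains both and whose radius is the sum of their radii. We end with open balls that have disjoint closures. Their union $O$ has volume at most $\omega_nd_n^n$, and $\|f\|<1/2$ outside $O$.

By Lemma 4.1, some trajectory from $x_0$ is outside $O$ at time $2d_n/\gamma$. Let $x_0'$ be its first point outside $O$, so that $\|x_0'-x_0\|\le2d_n$. Apply the same argument to $-f$ and reverse time. This gives a trajectory of duration at most $2d_n/\gamma$ from a point $x_1'\notin O$ to $x_1$, with $\|x_1'-x_1\|\le2d_n$.

Join $x_0'$ to $x_1'$ by a segment, and replace each chord inside $O$ by a shortest arc on the corresponding sphere. This is possible because $n\ge2$. The resulting path has length at most $\frac\pi2(\|x_1-x_0\|+4d_n)$. Since $U>0.6$, it can be followed at speed $U-1/2>U/6$. The three pieces give (8) with $C_n=42d_n$.

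For part 2, centre the ball at the origin and let $r_n=\sqrt{z_n}$. With $\theta$ uniform on the unit sphere, define
$$f^*(x)=-\frac n{\kappa_n}\,\mathbb E\big[k(x,r_n\theta)\,\theta\big]. \tag{9}$$
By symmetry, each component has squared norm $(n/\kappa_n)^2\lambda_n/n=1$. The field is radial, and on the sphere $\|x\|=r_n$ its outward component is $-n\lambda_n/\kappa_n=-\kappa_n$. By (2), any trajectory satisfies
$$\frac d{dt}\|x\|\le U-\kappa_n+\sqrt n\,(\|x\|-r_n)\le\sqrt n\,(\|x\|-r_n)$$
at almost every time when $\|x\|>r_n$. Grönwall's inequality shows that the closed ball is invariant.

For the last claim, separate $x_0$ strictly from $X_b$ by a hyperplane. The open half-space containing $x_0$ contains a closed ball of radius $r_n$ that contains $x_0$. ∎

**Remark 4.3.** On $\mathbb R^n$, the analogue of the small divergence condition in [6] is $\|\operatorname{div}f\|_{L^n}<n\omega_n^{1/n}U$. Apply Hölder's inequality to $\operatorname{div}f^*$ on the trapping ball. The inequality is strict, because $\operatorname{div}f^*$ is continuous and so is not a multiple of the ball's indicator. Thus $\|\operatorname{div}f^*\|_{L^n}>n\omega_n^{1/n}\kappa_n$, and the condition fails for $f^*$ on an interval of values of $U$ above the threshold.

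**Remark 4.4.** The condition $U>U_n$ also suffices for controllability when $k$ is an average of squared exponential kernels of variance $\sigma_k^2$ over a random length scale $l\in(0,\infty)$ with $\mathbb E\,l^{-2}<\infty$. This covers rational quadratic kernels and Matérn kernels of smoothness greater than one. Indeed, the boundary form of Theorem 3.5 has the same constant for every $l$, so it can be averaged. The drifts are bounded and Lipschitz, so Lemma 4.1 holds. They also vanish at infinity, so $O$ can be taken to be one large ball. We do not claim sharpness or the time bound (8) for these kernels.

## V. FUNNEL-BASED CONTROL WITH LEARNED DYNAMICS

Theorem 4.2 shows that suitable inputs exist. We now show that having to learn the drift does not raise the threshold. The first step is a standard approximation result.

**Lemma 5.1.** Let Assumptions 2.1 and 2.2 hold, let $X$ be compact, and let $\alpha>0$ and $\varepsilon\in(0,1)$. There is a finite set of measurements, with locations independent of $f$, whose GP posterior mean $\mu$ satisfies
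$$\mathbb P\big\{|f_i(x)-\mu_i(x)|\le\alpha\ \text{ for all }x\in X\text{ and all }i\big\}\ge1-\varepsilon. \tag{10}$$

*Proof.* Take distinct points $x^{(1)},\dots,x^{(N)}$ forming an $h$-net of $X$, and measure $M$ times at each. Let $K$ be their kernel matrix and $\bar k(x)=[k(x^{(j)},x)]_j$. Let $\bar y_i$ and $\bar w_i$ be the vectors of averaged measurements and noises. Then $\mu_i(x)=a(x)^T\bar y_i$, where $a(x)=(K+\sigma_f^2I_N/M)^{-1}\bar k(x)$ minimizes
$$\Big\|k(\cdot,x)-\sum_ja_jk(\cdot,x^{(j)})\Big\|_k^2+\frac{\sigma_f^2}M\|a\|^2 .$$
Comparison with the coordinate vector of the nearest net point gives
$$|f_i(x)-\mu_i(x)|\le B\sqrt{\frac{\sigma_k^2h^2}{l^2}+\frac{\sigma_f^2}M}+\frac{\sqrt N\sigma_k^2}{\lambda_{\min}(K)}\|\bar w_i\| .$$
Here $\bar w_i\sim\mathcal N(0,\sigma_f^2I_N/M)$. Choose $h$ small and then $M$ large. ∎

Let $U>U_n$, let $\eta$ be an interior point of $X_b$, and put $\alpha=(U-U_n)/(5\sqrt n)$. Let $T$ be the maximum of (8) over $x_0\in X_a$, with $x_1=\eta$ and with $U_n+\sqrt n\alpha$ in place of $U$. Let $X$ be the closed neighbourhood of $X_a$ of radius $(U+\sqrt n\sigma_kB)T$, and learn $\mu$ on $X$ as in Lemma 5.1.

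Given $x_0\in X_a$, choose any Lipschitz curve $\zeta:[0,T_0]\to X$, with $T_0\le T$, such that
$$\zeta(0)=x_0,\qquad\zeta(T_0)=\eta,\qquad\|\dot\zeta-\mu(\zeta)\|\le U_n+2\sqrt n\alpha\ \text{ a.e.} \tag{11}$$
If no such curve exists, apply $u=0$. Otherwise, centre a funnel on $\zeta$ with width $\rho(t)=\rho_0e^{-\epsilon t}+\rho_\infty$. Choose the positive parameters so that
$$\sqrt n\sigma_kB\rho(0)\le\alpha l,\qquad\epsilon\rho_0\le\alpha,\qquad\eta+[-\rho(0),\rho(0)]^n\subset X_b .$$
With $\tilde x=x-\zeta(t)$, use the logarithmic transformed error of [1], [4],
$$\xi_i=\ln\frac{\rho+\tilde x_i}{\rho-\tilde x_i}.$$
Let $\operatorname{sat}\xi_i$ be $\xi_i$ clipped to $[-1,1]$, extended by the sign of $\tilde x_i$ outside the funnel.

**Theorem 5.2.** Let $n\ge2$ and $U>U_n$, and let Assumptions 2.1 and 2.2 hold. Let $X_a$ be compact and let $X_b$ have nonempty interior. The control law
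$$u=g(x)^T\big(g(x)g(x)^T\big)^{-1}\big(\dot\zeta-\mu(\zeta)-3\alpha\operatorname{sat}\xi\big),\qquad t\in[0,T_0], \tag{12}$$
satisfies $\|g(x)u\|\le U$ for every outcome of the measurements. With probability at least $1-\varepsilon$, it steers every $x_0\in X_a$ to $X_b$ within time $T$.

*Proof.* By (11), $\|g(x)u\|\le U_n+2\sqrt n\alpha+3\sqrt n\alpha=U$.

Suppose that the event in (10) occurs. Theorem 4.2 gives a curve from $x_0$ to $\eta$ of duration at most $T$ with $\|\dot\zeta-f(\zeta)\|\le U_n+\sqrt n\alpha$. It stays in $X$ and therefore satisfies (11). Hence the planning step is feasible.

For any curve satisfying (11), the closed loop has a unique solution, with $\tilde x(0)=0$ and
$$\dot{\tilde x}_i=\big(f_i(x)-f_i(\zeta)\big)+\big(f_i(\zeta)-\mu_i(\zeta)\big)-3\alpha\operatorname{sat}\xi_i .$$
Consider a first time at which $|\tilde x_i|=\rho/2$ for some $i$. Each of the first two terms then has magnitude at most $\alpha$, and $|\xi_i|=\ln3>1$. Thus
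$$\frac d{dt}\big(|\tilde x_i|-\rho/2\big)\le2\alpha-3\alpha+\alpha/2<0,$$
which is impossible at a first contact. The state stays in the funnel, so $x(T_0)\in X_b$. ∎

Theorems 4.2 and 5.2 solve Problem 2.3 for every closed convex goal with nonempty interior that does not contain $X_a$. The answer is $U>U_n$, whatever the two sets and the length scale.

## VI. CASE STUDY

The table lists the constants obtained from (4), rounded to three decimals.

| $n$ | Largest drift $/\,\sigma_kB$ | Threshold $\kappa_n$ | Trap radius $/\,l$ |
|---|---|---|---|
| 2 | 1.414 | 0.662 | 1.243 |
| 3 | 1.732 | 0.647 | 1.159 |
| 4 | 2.000 | 0.638 | 1.120 |
| $\to\infty$ | $\sqrt n$ | 0.607 | 1.000 |

Take the planar sets used in [1], $X_a=[-3,-2]^2$ and $X_b=[1,3]^2$. Let $g=I_2$, use an isotropic kernel with $\sigma_kB=1$, and allow the state to range over $\mathbb R^2$.

For $\eta\in X_b$, the drift $f_1=f_2=\exp(-\|x-\eta\|^2/2l^2)$ satisfies Assumption 2.1. Cancelling it at $\eta$, or holding the state there, requires $\|u\|=\sqrt2$. In contrast, the controller (12) with $U=2/3$ reaches $X_b$ with the prescribed confidence for every drift in the class. With $U=0.66$, a translate of (9) makes $X_b$ unreachable from a point of $X_a$, even for a controller that knows the drift exactly.

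## VII. CONCLUSION AND FUTURE WORK

We found the exact input bound for reachability over an RKHS ball of the isotropic squared exponential kernel, for fully actuated systems without state constraints in every dimension $n\ge2$. The bound is set by a spherical trap and stays below $\frac23\sigma_kB$. Any larger bound suffices for a saturated funnel controller based on a GP model.

Open questions include the exact constants for Matérn and anisotropic kernels, for componentwise input bounds, and under state constraints. The number of samples needed near the threshold and the efficient computation of the curve in (11) are also not addressed here.
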